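# Optimal Estimation of the Leading Principal Component of Banded Covariance Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the minimax rate for estimating the leading eigenfunction of a banded covariance operator when the spectral gap lies below the noise level. The rate is the nonparametric rate for the operator itself, evaluated at an enlarged sample size and divided by the gap. The enlargement is a dimension-free quantity that measures how widely the top eigenfunctions are spread. For squared exponential, Matérn and SPDE models with lengthscale $\lambda$ in physical dimension $d$, existing guarantees require more than $\lambda^{-4}$ samples. Over nonparametric classes containing these models, we show that $\lambda^{d-4}$ samples are necessary and sufficient up to logarithms if $d\le3$, and that polylogarithmically many suffice if $d\ge4$. The leading eigenfunction of the tapering estimator does not attain these rates when $d\ge3$. Our estimator instead builds a sequence of approximate resolvents from independent batches of data.

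## 1 Introduction

A covariance estimate is often only a step toward principal components. These serve as empirical orthogonal functions in the geosciences and as Karhunen–Loève modes in uncertainty quantification. In both areas the data are a few realizations of a field whose correlation lengthscale $\lambda$ is much smaller than the domain.

Al-Ghattas, Chen, Sanz-Alonso and Waniorek [1] showed that a small lengthscale is a mild obstacle to estimating the covariance operator. The operator is banded, and tapering recovers it from a number of samples logarithmic in $1/\lambda$. However, a small lengthscale also closes the spectral gaps. In the squared exponential, Matérn and SPDE examples of [1], the top two eigenvalues differ by a relative amount of order $\lambda^2$. An operator norm bound then says nothing about the leading eigenfunction until the sample size exceeds $\lambda^{-4}$.

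We ask whether bandedness helps below this sample size. It does, and the gain grows with the physical dimension. The reason is that the noise in a tapered covariance is local, so an eigenfunction spread over many correlation cells averages it out. The difficulty is that second-order effects of the noise do not average out, and they can overwhelm the gap.

### 1.1 Related work

#### 1.1.1 Covariance estimation: Banded assumption

The matrix theory goes back to [2, 4], and recent developments include lattice data [19] and adaptive bandwidths [23]. For operators with effective dimension $r$ and tail sequence $\{\nu_m\}$, [1, Theorem 2.5] bounds the relative error of tapering, for $N\ge\log r$ samples, by a multiple of

$$\varepsilon_*(N)+\sqrt{\frac{\log r}{N}},\qquad \varepsilon_*(n):=\max_{m\in\mathbb N}\Big\{\nu_m\wedge\sqrt{m^d/n}\Big\}.\tag{1.1}$$

If the relative gap is $g$, the Davis–Kahan theorem bounds the eigenfunction error by a multiple of (1.1) divided by $g$. This is informative only when $N\gg g^{-2}$. We know of no guarantee for banded classes when $N\le g^{-2}$. The sensitivity caused by clustered top eigenvalues is noted for Toeplitz matrices in [24].

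#### 1.1.2 Principal component estimation: Unstructured and low-rank settings

Sharp results for the sample covariance appear in [12, 14], and [22] treats discretely observed curves. The leading term in the squared error of the top sample eigenfunction is $N^{-1}\sum_{j\ge2}\mu_1\mu_j/(\mu_1-\mu_j)^2$, where the $\mu_j$ are the eigenvalues. For a small gap, this again calls for $N\gg g^{-2}$.

The closest works on gaps below the noise level are [5, 16]. In particular, [5] uses independence between transposed entries to suppress second-order bias. These papers study low-rank signals whose eigenvalues are separated from the rest of the spectrum by more than the norm of the noise. In our setting, polynomially many eigenvalues may lie within the noise level of the top one.

#### 1.1.3 Other related topics

Our outer iteration is the shifted and inverted power method, whose robustness was analyzed in [9]; see also [10]. Chains of approximations with decreasing regularization appear in [17]. Refinement with independent random preconditioners appears in [18], and bias in the inversion of noisy elliptic systems is studied in [8].

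The critical dimension four, and the need to correct second-order terms, are familiar from random Schrödinger operators [3, 15]. That analogy guided our analysis, although we use no results from that theory.

### 1.2 Main contributions and outline

- Section 2 gives an upper bound (Theorem 2.4) and a matching lower bound (Theorem 2.6). The rate contains no extra logarithm; logarithms enter only in the condition under which the upper bound applies. Corollary 2.9 expresses the result in terms of the lengthscale.
- Section 3 shows that for $d\ge3$ the leading eigenfunction of the tapering estimator can remain inconsistent up to $N\asymp\lambda^{-2}$ (Theorem 3.1).
- Section 4 lists open questions.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a random operator, $\|X\|_q:=(\mathbb E\|X\|_{\rm HS}^q)^{1/q}$. For a random function, the $L^2$ norm replaces the Hilbert–Schmidt norm. Multiplication by the indicator of $Q$ is denoted $\mathbf 1_Q$.

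The physical dimension $d$ and a constant $M\ge1$ are fixed. Constants in $\lesssim$ and $\asymp$ may depend on them, and on the model when one is specified.

## 2 Estimating the leading principal component

### 2.1 Upper bound

The data $u_1,\dots,u_N$ are independent copies of a centered, measurable Gaussian process on $D=[0,1]^d$. It has kernel $k$ and covariance operator $\mathcal C$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\varphi_j$. For $g\in(0,1]$, set

$$\Theta_g(\mathcal C):=\operatorname*{ess\,sup}_{x\in D}\sum_j\frac{g^2\mu_1\mu_j}{((1+g)\mu_1-\mu_j)^2}\,\varphi_j(x)^2 .$$

**Assumption 2.1.** Let $\{\nu_m\}$ be positive and decreasing with $\nu_1=1$, and let $1\le s\le r\wedge g^{-2}$. The operator $\mathcal C\neq0$ satisfies:

1. $\sup_x k(x,x)\le Mr\|\mathcal C\|$;
2. $\sup_x\int_{\|x-y\|>mr^{-1/d}}|k(x,y)|\,dy\le M\nu_m\|\mathcal C\|$ for all $m\in\mathbb N$;
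3. $\mu_2\le(1-g)\mu_1$;
4. $\Theta_g(\mathcal C)\le Mr/s$.

We denote this class by $\mathcal F=\mathcal F(r,\{\nu_m\},g,s)$ and call $s$ the *spread*.

*Remark 2.2.* With $r=\operatorname{Tr}(\mathcal C)/\|\mathcal C\|$, the first two conditions are [1, Assumption 2.1]. Since $\|\varphi_1\|_\infty^2\le\Theta_g(\mathcal C)\le\sup_xk(x,x)/\mu_1$, the fourth holds automatically with $s=1$. To interpret larger values, think of $D$ as consisting of $r$ correlation cells. A unit function spread evenly over $s$ of them has squared height $r/s$.

**Definition 2.3.** With $\varepsilon_*$ as in (1.1), let

$$\rho_*:=\frac1g\min\Big\{\varepsilon_*(Ns),\sqrt{\frac r{Ns}}\Big\},\qquad m_*:=\min\Big\{m:\nu_m\le\sqrt{\frac{m^d}{Ns}}\Big\},\qquad \Lambda:=\log\frac{eNr}{g}.$$

The maximum defining $\varepsilon_*(Ns)$ is attained at $m_*-1$ or $m_*$. Hence, as in [1, Lemma A.3],

$$\nu_{m_*}\le\varepsilon_*(Ns)\le\sqrt{m_*^d/(Ns)}\le2^{d/2}\varepsilon_*(Ns).\tag{2.1}$$

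We construct the estimator in three stages.

**Tapering.** Partition $D$ into cubes $Q$ of side $\kappa:=1/(1\vee\lfloor r^{1/d}/m_*\rfloor)$. There are at most $r$ of them. Put $\mathcal TX:=\sum_{Q\sim Q'}\mathbf 1_QX\mathbf 1_{Q'}$, where $Q\sim Q'$ means that the closures meet.

**Approximate resolvents.** Let $J$ be an even integer. A *pool* is a list of operators $S_1,\dots,S_J$. Given a pool, a number $z$, and sample covariances $\widehat{\mathcal C}_1,\dots,\widehat{\mathcal C}_J$ of disjoint batches, define the *refinement at $z$* to be $X_J$, where

$$X_0=0,\qquad X_i=X_{i-1}+S_i\big(I-(z-\mathcal T\widehat{\mathcal C}_i)X_{i-1}\big).\tag{2.2}$$

Let $\gamma:=g/50$ and $L:=\lceil\log(2000/\gamma)/\log(10/9)\rceil$. For a trial value $t>0$ of the top eigenvalue, set

$$z_l:=t+\gamma t\,(10/9)^{L-l},\qquad 0\le l\le L.$$

Pool $0$ consists of $J$ copies of $z_0^{-1}I$. Each member of pool $l$ is a refinement at $z_l$ of pool $l-1$, computed from its own $J$ fresh batches.

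For $l<L$ the batches have size $n:=\lfloor N/(4LJ^2)\rfloor$. For the $j$th member of pool $L$, the $i$th batch has size $n_{ji}:=n+\lceil2^{i+j-2J}N/16\rceil$. The batches exclude $u_1$ and $u_2$, use at most $N/2+J^2$ samples, and are the same for every $t$.

**Inverse iteration.** With $S_1,\dots,S_J$ the members of pool $L$, let $f(t):=S_J\cdots S_1u_2/\|u_2\|$. Scan the values

$$t_i:=4N^2\|u_1\|^2(1-\gamma/50)^i,\qquad i=0,1,\dots,\lceil50J/\gamma\rceil,$$

and stop at the first one for which

$$\|f(t)\|\ge(0.9/(\gamma t))^J.\tag{2.3}$$

Return $\widehat\varphi:=f(t)/\|f(t)\|$, or any unit function if no value passes.

The computation takes place in the span of the functions $\mathbf 1_Qu_i$. Given their inner products, it needs a number of arithmetic operations polynomial in $N$, $r$ and $1/g$.

**Theorem 2.4.** *There are $c_0,C_0>0$, depending only on $d$ and $M$, such that if $\rho_*\le c_0\Lambda^{-5/2}$ and $J=2\lceil C_0\Lambda\rceil$, then*

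$$\sup_{\mathcal C\in\mathcal F}\mathbb E\sin\angle(\widehat\varphi,\varphi_1)\lesssim\rho_* .$$

**Example 2.5.** For $\nu_m=m^{-\alpha}$, the theorem gives the bound $g^{-1}(Ns)^{-\alpha/(2\alpha+d)}$. Compared with the Davis–Kahan bound, every sample path counts $s$ times.

The proof is in Appendix A.1, and we describe its idea here. Let $G$ be the resolvent of $\mathcal T\mathcal C$ at distance of order $g\mu_1$ from the spectrum, and let $E$ be the tapered noise. The operator $GE$ may have a very large norm. Nevertheless, it shrinks each *fixed* function by a factor of order $\rho_*$ in mean square. A product of $J$ independent operators of this kind is therefore tiny even in operator norm, although a power of a single one need not be.

Producing independent copies recursively would take $J^L$ batches. We avoid this by isolating a deterministic property of a pool, called stability. Conditionally on a stable pool, its refinements are independent, and their accuracy does not deteriorate from one level to the next. One pool can thus serve the whole next level, and $LJ^2$ batches suffice.

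### 2.2 Lower bound

Define

$$s_d(g):=\begin{cases}g^{-d/2},&d\le3,\\ g^{-2}/\log(e/g),&d=4,\\ g^{-2},&d\ge5.\end{cases}$$

This is the order of the spread in the models of Section 2.3.

**Theorem 2.6.** *Suppose that $g\le1/20$, $s\le s_d(g)$, and $M$ exceeds a constant depending only on $d$ and $\{\nu_m\}$. Then*

$$\inf_{\widehat\varphi}\sup_{\mathcal C\in\mathcal F}\mathbb E\sin\angle(\widehat\varphi,\varphi_1)\gtrsim\min\Big\{1,\frac{\varepsilon_*(Ns)}g,\frac1{g\sqrt N}\Big\}.$$

*In particular, the minimax risk is $\gtrsim1\wedge\rho_*$ if $N\le g^{-2}$, and for every $N$ if $s\asymp r$.*

In these two regimes, the minimax risk is therefore of order $\rho_*$ when $\rho_*\le c_0\Lambda^{-5/2}$, and of order one when $\rho_*\gtrsim1$. In between, it is determined up to a factor $\Lambda^{5/2}$.

*Proof.* We couple two interleaved copies of a random walk and lift the resulting matrix to an operator, as in [1, Proposition 2.9].

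Let $q:=\lceil r^{1/d}\rceil$. Divide $D$ into $q^d$ congruent cubic cells and cut each cell in half. Single out a box of $\ell^d$ cells, where $\ell:=1\vee\lfloor s^{1/d}/\sqrt{8d}\rfloor$.

Let $\mathsf L$ be the graph Laplacian of the grid $\{1,\dots,\ell\}^d$, and put $\mathsf P:=I-\mathsf L/(8d)$. Let $m$ attain the maximum in $\varepsilon_*(Ns)$, and put $m':=1\vee\lfloor m/\sqrt d\rfloor$. Split the grid into $\lceil\ell/m'\rceil^d$ boxes with sides at most $m'$, and let $\mathsf W$ be the projection that averages over each box. For a small constant $c\le1/2$, define

$$\Sigma_\pm:=\begin{pmatrix}\mathsf P&\pm\delta\mathsf W\\ \pm\delta\mathsf W&\mathsf P-2gI\end{pmatrix}\oplus\tfrac12I,\qquad\delta:=c\min\{g,\varepsilon_*(Ns),N^{-1/2}\}.$$

The first two blocks are indexed by the two halves of the cells in the chosen box, and the last by the remaining half-cells. Let $\mathcal C_\pm$ have the piecewise constant kernel with values $2q^d\Sigma_\pm$. Its nonzero eigenvalues are those of $\Sigma_\pm$, and observing the process is equivalent to observing $\mathcal N(0,\Sigma_\pm)$.

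Lemma A.6 shows that $\mathcal C_\pm\in\mathcal F$ and that the spectra of $\Sigma_\pm$ lie in $[1/4,2]$. It also shows that the sine of the angle between the two leading eigenfunctions is at least $\delta/(2g)$. The Kullback–Leibler divergence between the two laws of the data is thus at most a constant times

$$N\|\Sigma_+-\Sigma_-\|_{\rm HS}^2=8N\delta^2\operatorname{rank}\mathsf W\lesssim N\delta^2(1+s/m^d)\le2c^2,$$

because $\varepsilon_*(Ns)^2\le m^d/(Ns)$. The sine of the angle is a metric on lines, so Le Cam's two-point method [20, Chapter 2] gives a risk $\gtrsim\delta/g$. ∎

### 2.3 Lengthscale, spectral gap, and spread

We now compute $g$ and $s$ for the examples in [1, Section 2.3].

**Assumption 2.7.** One of the following holds.

- **(A)** The kernel is $k(x,y)=\mathsf K(\|x-y\|/\lambda)$, where $\mathsf K(\|\cdot\|)$ is continuous, positive, and positive definite on $\mathbb R^d$, with finite second moment. We take $\nu_m\propto\int_m^\infty t^{d-1}\mathsf K(t)\,dt$.
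- **(B)** The operator is $\mathcal C=\lambda^d(I-\lambda^2\nabla\cdot a\nabla)^{-\zeta}$, with Dirichlet conditions and $\zeta>d/2$. The matrix field $a$ is fixed, symmetric, measurable, bounded and uniformly elliptic. We take $\nu_m=e^{-c(m-1)}$ with $c$ small.

**Lemma 2.8.** *Under Assumption 2.7, there are $M$ and $c_1\in(0,1)$ such that, for all small $\lambda$,*

$$\mathcal C\in\mathcal F_\lambda:=\mathcal F(r,\{\nu_m\},g,s),\qquad r=\lambda^{-d},\quad g=c_1\lambda^2,\quad s=r\wedge s_d(g),$$

*and $\mu_2\le(1-2g)\mu_1$. In case (A), $\varphi_1$ converges in $L^2$, up to sign, to $\varphi^\circ(x):=\prod_i\sqrt2\sin(\pi x_i)$.*

The proof is in Appendix A.3. From now on, the constant $M$ in $\mathcal F_\lambda$ is taken sufficiently large. The class contains nonstationary operators with rough kernels, and the estimator does not use the form of either model.

**Corollary 2.9.** *Consider the minimax risk over $\mathcal F_\lambda$ as $\lambda\to0$.*

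*(a) If $d\le3$, the risk is of order*

$$\rho_*\asymp\lambda^{-2}\min\{\varepsilon_*(N\lambda^{-d}),N^{-1/2}\}$$

*whenever $\rho_*\le c_0\Lambda^{-5/2}$. It is bounded away from zero if $N\lesssim\lambda^{d-4}$.*

*(b) Suppose $\nu_m\lesssim e^{-cm}$, as in the squared exponential, Matérn and SPDE models. In every dimension, the risk tends to zero if*

$$N\ge\lambda^{-(4-d)_+}\log^{d+7}(1/\lambda).$$

*Proof.* For $d\le3$ we have $s=r$ and $\rho_*\gtrsim(\lambda^{d-4}/N)^{1/2}$, so (a) follows from Theorems 2.4 and 2.6. In (b) we have $\varepsilon_*(n)^2\lesssim\log^d(en)/n$. This gives $\rho_*^2\Lambda^5\lesssim\Lambda^{d+6}\lambda^{-(4-d)_+}/N\to0$. ∎

## 3 Principal components of tapering estimators

The estimator $\widehat{\mathcal C}_\kappa$ of [1] multiplies the sample covariance kernel by

$$f_\kappa(x,y)=\prod_{i=1}^d\frac{(2\kappa-|x_i-y_i|)_+-(\kappa-|x_i-y_i|)_+}{\kappa}.\tag{3.1}$$

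Let $\widetilde\varphi_\kappa$ be a unit eigenfunction for its largest eigenvalue. One might hope that a finer analysis of $\widetilde\varphi_\kappa$ would give Theorem 2.4. The next result rules this out for all radii $\kappa\ge\lambda$ at which the variance bound of [1] is small, including the radius that is optimal in operator norm.

**Theorem 3.1.** *Let $d\ge3$, and let $\mathcal F_\lambda$ be the class associated with a model of type (A). There is $c>0$ such that the following holds for all small $\lambda$. If*

$$c^{-1}\log(1/\lambda)\le N\le c\lambda^{-2},\qquad\kappa=m\lambda,\qquad1\le m^d\le cN,$$

*then $\sup_{\mathcal C\in\mathcal F_\lambda}\mathbb E\sin\angle(\widetilde\varphi_\kappa,\varphi_1)\ge c$.*

For instance, take the squared exponential class with $d=3$ and $N\asymp\lambda^{-3/2}$. Then $\widetilde\varphi_\kappa$ is inconsistent, while $\widehat\varphi$ has error $\lambda^{1/4}$ up to logarithms. For $d\ge4$, the contrast is between polynomial and polylogarithmic sample sizes.

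The proof, in Appendix B, adds fine-scale noise to the process on half of the domain. This changes $\mathcal C$ by an arbitrarily small amount in operator norm. At second order, however, it raises the top of the spectrum of $\widehat{\mathcal C}_\kappa$ on that half by a multiple of $m^d/N$, which exceeds the gap.

## 4 Conclusions

Bandedness makes the leading principal component estimable far below the threshold given by perturbation theory, and the spread quantifies the gain. Several questions remain.

1. We have not determined the exact logarithmic factors in the sample complexity. We also make no optimality claim when $N>g^{-2}$ and $s\ll r$.
2. The estimator is tuned using the class parameters. An adaptive choice of $g$ and $\kappa$ would be useful.
3. It is natural to seek the rate for a growing number of components, and for eigenfunctions in the interior of the spectrum.

## Appendix A. Proofs of results in Section 2

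### A.1 Leading principal component: Upper bound

The estimator is scale invariant, so assume $\|\mathcal C\|=1$. Put $\bar{\mathcal C}:=\mathcal T\mathcal C$ and $h:=\sqrt{Mr}$. Then $h\ge1$ and $h^2\ge\operatorname{Tr}\mathcal C$.

If $m_*^d>r$, then $\bar{\mathcal C}=\mathcal C$. Otherwise $\kappa\ge m_*r^{-1/d}$, and the Schur test gives $\|\bar{\mathcal C}-\mathcal C\|\le M\nu_{m_*}$. In both cases $\kappa^dr\le2^d(m_*^d\wedge r)$. By (2.1) and $s\le g^{-2}$, for $c_0$ small,

$$\|\bar{\mathcal C}-\mathcal C\|\le Mg\rho_*\le\frac g{100},\qquad\frac{\kappa^dr}{g^2s}\lesssim N\rho_*^2,\qquad\rho_*\ge N^{-1/2}.\tag{A.1}$$

Let $(\bar\mu,\bar\varphi)$ be the top eigenpair of $\bar{\mathcal C}$. Then $|\bar\mu-1|\le g/100$, and the rest of the spectrum is at most $\bar\mu-0.98g$. Projecting $(\bar\mu-\mathcal C)\bar\varphi=(\bar{\mathcal C}-\mathcal C)\bar\varphi$ onto $\varphi_1^\perp$ gives

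$$\sin\angle(\bar\varphi,\varphi_1)\le2M\rho_*\le1/50.\tag{A.2}$$

Call $z$ *admissible* if $z\ge\bar\mu+g/100$. Write $A_z:=z-\bar{\mathcal C}$ and $G_z:=A_z^{-1}$. For a bounded operator $T$, define

$$|T|:=\max_Q\|T\mathbf 1_Q\mathcal C^{1/2}\|_{\rm HS}.$$

We repeatedly use the following consequence of Minkowski's inequality. Suppose $q\ge2$ and a random operator $R$ satisfies $\|Rf\|_q\le a\|f\|$ for every fixed $f$. Then $\|RX\|_q\le a\|X\|_q$ for every Hilbert–Schmidt operator $X$ independent of $R$.

**Lemma A.1.** *Let $E=\mathcal T(\widehat{\mathcal C}-\mathcal C)$ be computed from $n$ samples, and put $c_d:=\sqrt2\,3^d$. For fixed $T$, fixed $f$ and $q\ge2$,*

$$\|TEf\|_q\le\frac{c_dq}{\sqrt n}|T|\,\|f\|,\qquad\|TE\|_q\le\frac{c_dq}{\sqrt n}|T|\,h.$$

*Proof.* A variable $Y$ in the second Gaussian chaos satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ [11, Chapter 5]. Minkowski's inequality extends this to Hilbert-valued variables. By independence, it therefore suffices to bound second moments for $n=1$.

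Write $\mathcal T=\sum_e\mathcal T_e$, where $\mathcal T_eX=\sum_Q\mathbf 1_QX\mathbf 1_{Q+e}$ and $e\in\{-\kappa,0,\kappa\}^d$. Let $u'$ be an independent copy of $u$. Every bounded Hilbert-valued bilinear map $\Phi$ satisfies

$$\mathbb E\|\Phi(u,u)-\mathbb E\Phi(u,u)\|^2\le2\,\mathbb E\|\Phi(u,u')\|^2,$$

by the variance formula for Gaussian quadratic forms applied to each coordinate.

Now $T\mathcal T_e(u\otimes u')f=Yu'$, where $Y=\sum_Q(T\mathbf 1_Qu)\otimes(\mathbf 1_{Q+e}f)$. Since $\|\mathcal C\|=1$ and the functions $\mathbf 1_{Q+e}f$ are orthogonal,

$$\mathbb E\|Yu'\|^2\le\mathbb E\|Y\|_{\rm HS}^2=\sum_Q\mathbb E\|T\mathbf 1_Qu\|^2\,\|\mathbf 1_{Q+e}f\|^2\le|T|^2\|f\|^2.$$

Likewise,

$$\mathbb E\|T\mathcal T_e(u\otimes u')\|_{\rm HS}^2=\sum_Q\mathbb E\|T\mathbf 1_Qu\|^2\,\mathbb E\|\mathbf 1_{Q+e}u'\|^2\le|T|^2h^2.$$

The triangle inequality over $e$ finishes the proof. ∎

**Lemma A.2.** *There is $\beta\asymp\sqrt N\rho_*$ such that $|G_z|\le\beta$ for every admissible $z$.*

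*Proof.* The spectral theorem and (A.1) give $\|G_z(1+g-\mathcal C)\|\le103$. It is thus enough to bound $|(1+g-\mathcal C)^{-1}|$. Use a complete eigenbasis of $\mathcal C$, and split according to whether $\mu_j\ge1/2$:

$$\sum_j\frac{\|\mathcal C^{1/2}\mathbf 1_Q\varphi_j\|^2}{(1+g-\mu_j)^2}\le2\sum_j\frac{\mu_j\|\mathbf 1_Q\varphi_j\|^2}{(1+g-\mu_j)^2}+4\operatorname{Tr}(\mathbf 1_Q\mathcal C\mathbf 1_Q)\le\frac{18\kappa^d\Theta_g(\mathcal C)}{g^2}.$$

The last step uses $\operatorname{Tr}(\mathbf 1_Q\mathcal C\mathbf 1_Q)=\sum_j\mu_j\|\mathbf 1_Q\varphi_j\|^2$ and $1+g-\mu_j\le2$. Now apply condition 4 and (A.1). ∎

Fix $\epsilon:=10^{-3}$ and an exponent $p\ge2$ to be chosen later.

**Definition A.3.** A random operator $S$ is a *solver at $z$* if $R:=I-SA_z$ has the following two properties:

- $\|Rf\|_p\le\epsilon\|f\|$ for every fixed $f$;
- $\|R-R^\circ\|_p\le h$ for some deterministic $R^\circ$ with $\|R^\circ\|\le\epsilon$.

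For a pool $S_1,\dots,S_J$, put $B_i:=I-S_iA_z$ and $\Pi_{j,i}:=B_j\cdots B_{i+1}$, with $\Pi_{j,j}=I$. The pool is *stable at $z$* if

$$\|\Pi_{j,0}\|\le12h\,4^{-j},\qquad|\Pi_{j,i}S_i|\le3\beta\,4^{i-j}\qquad(1\le i\le j\le J).$$

**Lemma A.4.** *Let $S_1,\dots,S_J$ be i.i.d. solvers at an admissible $z$, and let $0\le z-z'\le(z-\bar\mu)/10$. With probability at least $1-2J^2re^{-p}$, they form a stable pool at $z'$.*

*Proof.* Put $U:=(z-z')G_z$, so that $0\preceq U\preceq I/10$. Since $S_i=(I-R_i)G_z$,

$$B_i=I-S_iA_{z'}=U+R_i(I-U).$$

Let $B^\circ:=U+R^\circ(I-U)$. Then $\|B_if\|_p\le\|f\|/8$, $\|B^\circ\|\le1/8$ and $\|B_i-B^\circ\|_p\le h$. Telescoping gives

$$\Pi_{j,0}-(B^\circ)^j=\sum_{i=1}^j\Pi_{j,i}(B_i-B^\circ)(B^\circ)^{i-1}.$$

By independence and Lemma A.2,

$$\|\Pi_{j,0}-(B^\circ)^j\|_p\le jh\,8^{1-j}\le4h\,4^{-j},\qquad\|\Pi_{j,i}S_i\mathbf 1_Q\mathcal C^{1/2}\|_p\le(1+\epsilon)\beta\,8^{i-j}.$$

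By Markov's inequality, each of these Hilbert–Schmidt norms exceeds $e$ times its bound with probability at most $e^{-p}$. There are at most $J+J^2r$ of them. ∎

**Lemma A.5.** *Fix a pool that is stable at an admissible $z$. Let $S$ be its refinement at $z$, with batch sizes $n_1,\dots,n_J$, and put $\theta_i(q):=3c_dq\beta/\sqrt{n_i}$. Suppose that $\theta_i(p)\le\epsilon/4$ for all $i$ and that $2^{-J}h\le\epsilon/24$. Then $S$ is a solver at $z$. Moreover, for $2\le q\le p$,*

$$\sup_{\|f\|=1}\|(I-SA_z)f\|_q\le12h\,2^{-J}+\sum_{i=1}^J2^{i-J}\theta_i(q).\tag{A.3}$$

*Proof.* Let $R_j:=I-X_jA_z$ and $E_j:=\mathcal T(\widehat{\mathcal C}_j-\mathcal C)$. Since $z-\mathcal T\widehat{\mathcal C}_j=A_z-E_j$, the recursion (2.2) becomes $R_j=B_jR_{j-1}-S_jE_j(I-R_{j-1})$. Hence

$$R_j=\Pi_{j,0}-\sum_{i=1}^j\Pi_{j,i}S_iE_i(I-R_{i-1}),\tag{A.4}$$

and $E_i$ is independent of $R_{i-1}$.

We use the following elementary implication:

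$$x_j\le a4^{-j}+\sum_{i=1}^j4^{i-j}\Big(b_i+\frac{x_{i-1}}4\Big)\ \ (0\le j\le J)\quad\Longrightarrow\quad x_J\le a2^{-J}+\sum_{i=1}^J2^{i-J}b_i.\tag{A.5}$$

It holds because the assumed upper bound $\bar x_j$ on $x_j$ satisfies $\bar x_j\le\bar x_{j-1}/2+b_j$.

First take $x_j=\|R_jf\|_q$ for a unit function $f$. By (A.4), stability and Lemma A.1,

$$x_j\le12h\,4^{-j}+\sum_{i=1}^j4^{i-j}\theta_i(q)(1+x_{i-1}).$$

Thus (A.5) gives (A.3), whose right side is at most $\epsilon$.

Next take $x_j=\|R_j-\Pi_{j,0}\|_p$. In (A.4), write $I-R_{i-1}=(I-\Pi_{i-1,0})-(R_{i-1}-\Pi_{i-1,0})$. The two bounds of Lemma A.1 give

$$x_j\le\frac\epsilon4\sum_{i=1}^j4^{i-j}\big(h(1+48h\,4^{-i})+x_{i-1}\big).$$

By (A.5), $x_J\le\frac\epsilon4h(2+48h\,2^{-J})\le h$. Since $\|\Pi_{J,0}\|\le\epsilon$, we may take $R^\circ=\Pi_{J,0}$. ∎

*Proof of Theorem 2.4.* Choose $C_0$ large. Then choose $p\asymp\Lambda$ so that

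$$(\lceil50J/\gamma\rceil+1)(2LJ^2r+2J)e^{-p}\le1/N.\tag{A.6}$$

Finally choose $c_0$ small. By (A.1), $N\ge c_0^{-2}\Lambda^5$, so the batches fit in the sample and $n\gtrsim N/\Lambda^3$. Therefore $\theta_i(p)\lesssim\rho_*\Lambda^{5/2}$, and the numerical hypotheses of Lemma A.5 hold.

**Step 1: the pools.** With probability at least $1-2/N$, we have $|\langle u_1,\varphi_1\rangle|\ge1/N$ and $\|u_1\|^2\le MrN$. Condition on such a $u_1$. The grid then starts above $\bar\mu$ and ends below it. Let $t^*$ be its last point with $t^*\ge\bar\mu$.

Fix a grid point $t\ge t^*$. All the $z_l$ are admissible, and $z_l-z_{l+1}\le(z_l-\bar\mu)/10$. The operator $z_0^{-1}I$ is a solver at $z_0$, since $\|\bar{\mathcal C}\|/z_0\le\epsilon$.

Apply Lemmas A.4 and A.5 alternately, conditioning each time on the earlier pools. With probability at least $1-2LJ^2re^{-p}$, pool $L-1$ is stable at $z_L$. Given such a pool, the members $S_j$ of pool $L$ are independent solvers at $z_L$.

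**Step 2: the iteration.** Put $\eta:=\gamma t$, $w:=z_L-\bar\mu\ge\eta$ and $P:=wG_{z_L}$. Then $0\preceq P\preceq I$ and $P\bar\varphi=\bar\varphi$. Let $f_0:=u_2/\|u_2\|$ and $f_j:=wS_jf_{j-1}$. With $R_j=I-S_jA_{z_L}$, we have

$$f_j=Pf_{j-1}-R_jPf_{j-1}.$$

Put $\xi_j:=\|R_jPf_{j-1}\|/\|f_{j-1}\|$, with $0/0=0$. Since $R_j$ is conditionally independent of $f_{j-1}$, we have $\xi_j\le0.01$ with conditional probability at least $1-e^{-p}$. The same holds for the iteration started at $\varphi_1$. By (A.6), these events and those of Step 1 hold for all grid points $t\ge t^*$ with probability at least $1-1/N$. We work on that event.

The test (2.3) reads $\|f_J\|\ge(0.9w/\eta)^J$. As $\|f_J\|\le1.01^J$, it can pass only if $t-\bar\mu\le0.13\gamma t$. Call such grid points *candidates*. There are at most eight, they depend only on $u_1$, and $t^*$ is one of them. For a candidate, $w\le g/40$, so $P$ has norm at most $1/10$ on $\bar\varphi^\perp$.

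Let $\mathcal K$ be the cone of functions making an angle at most $\pi/4$ with the line through $\bar\varphi$. For a candidate, splitting $f_{j-1}$ along $\bar\varphi$ and $\bar\varphi^\perp$ gives two cases.

- If $f_{j-1}\notin\mathcal K$, then $\|f_j\|\le0.73\|f_{j-1}\|$.
- If $f_{j-1}\in\mathcal K$, then $f_j\in\mathcal K$ and

$$|\langle f_j,\bar\varphi\rangle|\ge0.98|\langle f_{j-1},\bar\varphi\rangle|,\qquad\tan\angle(f_j,\bar\varphi)\le\tfrac18\tan\angle(f_{j-1},\bar\varphi)+2\xi_j.$$

Since $0.73\cdot1.01<0.9^2$, a candidate that passes the test has entered $\mathcal K$ by step $J/2$. It therefore satisfies

$$\tan\angle(f_J,\bar\varphi)\le8^{-J/2}+2\sum_{j=1}^J8^{j-J}\xi_j.\tag{A.7}$$

**Step 3: the scan stops by $t^*$.** At $t=t^*$ we have $w\le1.02\eta$. Let $V:=w^JS_J\cdots S_1$. By (A.2), $\varphi_1\in\mathcal K$, so $\|V\varphi_1\|\ge0.98^J/\sqrt2$.

The operator $V$ is independent of $u_2$. Given $V$, put $v:=V\varphi_1/\|V\varphi_1\|$. Then $\langle Vu_2,v\rangle$ is centered Gaussian with variance $\|\mathcal C^{1/2}V^*v\|^2\ge\|V\varphi_1\|^2$. Outside a further event of probability at most $2/N$, we get

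$$\|f_J\|=\frac{\|Vu_2\|}{\|u_2\|}\ge\frac{0.98^J}{N\sqrt{2MrN}}\ge(0.9\cdot1.02)^J,$$

because $C_0$ is large. Thus $t^*$ passes the test, and the scan stops at a candidate.

**Step 4: the error.** Apply (A.3) with $q=2$ and the batch sizes $n_{ji}$. For each candidate,

$$\mathbb E\big[\xi_j\,;\ \text{pool }L-1\text{ is stable}\big]\lesssim h2^{-J}+\beta\sum_i2^{i-J}n_{ji}^{-1/2}\lesssim\frac1N+2^{(J-j)/2}\frac\beta{\sqrt N}.$$

Insert this in (A.7), sum over the candidates, and add the failure probabilities. We obtain

$$\mathbb E\sin\angle(\widehat\varphi,\bar\varphi)\lesssim N^{-1}+\beta/\sqrt N\lesssim\rho_*.$$

Together with (A.2), this proves the theorem. ∎

### A.2 Leading principal component: Lower bound

**Lemma A.6.** *In the proof of Theorem 2.6, $\mathcal C_\pm\in\mathcal F$ and the spectra of $\Sigma_\pm$ lie in $[1/4,2]$. The sine of the angle between the leading eigenfunctions is at least $\delta/(2g)$.*

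*Proof.* **Spectrum and condition 3.** The eigenvalues of $\mathsf P$ are

$$1-\frac1{2d}\sum_{i=1}^d\sin^2\frac{\pi a_i}{2\ell}\in\Big[\frac12,\,1-\frac{\|a\|^2}{2d\ell^2}\Big],\qquad a\in\{0,\dots,\ell-1\}^d.$$

Its cosine eigenvectors have entries bounded by $(2/\ell)^{d/2}$. As $\delta\le g/2\le1/40$, the spectra of $\Sigma_\pm$ lie in $[1/4,2]$.

Both $\mathsf P$ and $\mathsf W$ fix constant vectors. Hence $\Sigma_\pm$ has an invariant plane on which it acts as

$$\begin{pmatrix}1&\pm\delta\\\pm\delta&1-2g\end{pmatrix}.$$

One eigenvalue of this matrix is at least $1$, and the other is at most $1-2g$. If $\ell\ge2$, then $s\le g^{-d/2}$ gives $1/(2d\ell^2)\ge4g$. All remaining eigenvalues of $\Sigma_\pm$ are therefore at most $1-2g$, which proves condition 3. The angle between the two leading eigenvectors has tangent $\delta/g\le1/2$, so its sine is at least $\delta/(2g)$.

**Conditions 1 and 2.** We have $k(x,x)\le2q^d\le2^{d+1}r$ and $\|\mathcal C_\pm\|\ge1$. Consider the tail beyond distance $jr^{-1/d}$. If $j\ge2\sqrt d$, only $\pm\delta\mathsf W$ contributes, and only when $j<m$. The tail is then at most $\delta\le\nu_m\le\nu_j$. If $j<2\sqrt d$, the tail is at most $2\le M\nu_j$.

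**Condition 4.** Let $z=(1+g)\mu_1$, and let $\Sigma_0$ be the matrix with $\delta=0$. Since $\|(z-\Sigma_\pm)^{-1}\|\,\delta\le1/2$, the resolvent identity gives

$$\Theta_g(\mathcal C_\pm)\lesssim rg^2\max_i\|(z-\Sigma_0)^{-1}e_i\|^2\lesssim r\Big(g^2+\ell^{-d}+g^2\ell^{4-d}\sum_{a\ne0}\|a\|^{-4}\Big).$$

Here $g^2\le1/s$ and $\ell^d\asymp s$. Because $\ell\le g^{-1/2}$, the last term in parentheses is $\lesssim1/s_d(g)\le1/s$. These constants depend only on $d$, so condition 4 holds for $M$ large. ∎

### A.3 Small lengthscale models

*Proof of Lemma 2.8.* In each model we verify conditions 1–3 and the bound

$$\sum_{j:\,\mu_j\ge(1-\tau)\mu_1}\varphi_j(x)^2\lesssim r\tau^{d/2}\qquad(g\le\tau\le1/2).\tag{A.8}$$

Condition 4 then follows. Indeed, eigenvalues below $3\mu_1/4$ contribute $\lesssim g^2r$ to $\Theta_g$ by condition 1. A dyadic decomposition of the others gives

$$\Theta_g(\mathcal C)\lesssim g^2r+r\sum_{i\ge0:\,2^ig\le1/2}4^{-i}(2^ig)^{d/2}\lesssim r/s_d(g).$$

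**Model (A).** Let $\varrho$ be the probability density proportional to $\mathsf K(\|\cdot\|)$. Up to a factor of order $\lambda^d$, the operator $\mathcal C$ is the restriction $\mathcal P$ to $D$ of convolution with $\lambda^{-d}\varrho(\cdot/\lambda)$. Let $\sigma_j$ be the eigenvalues of $\mathcal P$, and let $\omega_j$ be the Dirichlet eigenvalues of $-\Delta$ on $D$.

The asymptotics of $\sigma_j$ are classical [21], and we include the short argument. For $f$ supported in $D$, with Fourier transform $\hat f$,

$$\lambda^{-2}\langle f,(I-\mathcal P)f\rangle=(2\pi)^{-d}\int\frac{1-\hat\varrho(\lambda\xi)}{\lambda^2}|\hat f(\xi)|^2\,d\xi.$$

Put $v:=\frac12\int x_1^2\varrho$. The multiplier lies between $c(\|\xi\|^2\wedge\lambda^{-2})$ and $v\|\xi\|^2$, and it tends to the latter. The upper bound and the min–max principle give $\lambda^{-2}(1-\sigma_j)\le v\omega_j$.

The lower bound controls the Fourier tails of $\varphi_1$ and $\varphi_2$. Along any sequence $\lambda\to0$, these functions therefore have a subsequence converging in $L^2$ to an orthonormal pair. By Fatou's lemma, for $j=1,2$, each unit combination $f$ of the first $j$ limits lies in $H_0^1(D)$ and satisfies

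$$v\|\nabla f\|^2\le\liminf\lambda^{-2}(1-\sigma_j).$$

Hence $\lambda^{-2}(1-\sigma_j)\to v\omega_j$ for $j=1,2$, and $\varphi_1\to\pm\varphi^\circ$. Since $\omega_1<\omega_2$, this gives the gap. It also gives $\mu_1\asymp\lambda^d$, from which conditions 1 and 2 follow.

For (A.8), take $n=\lceil1/\tau\rceil\lesssim\lambda^{-2}$. Then $\sigma_j^n\gtrsim1$ for every $j$ in the sum. Mercer's theorem and the positivity of $\varrho$ give

$$\sum_j\sigma_j^n\varphi_j(x)^2=\mathcal P^n(x,x)\le\lambda^{-d}\varrho^{*n}(0)\lesssim rn^{-d/2}.$$

The last step holds because $\hat\varrho$ is integrable and $0\le\hat\varrho(\xi)\le1-c(\|\xi\|^2\wedge1)$.

**Model (B).** Let $\omega_1<\omega_2\le\cdots$ be the Dirichlet eigenvalues of $-\nabla\cdot a\nabla$. Then $\mu_j=\lambda^d(1+\lambda^2\omega_j)^{-\zeta}$, which gives the gap.

The heat kernel obeys Aronson's bound $0\le p_t(x,y)\lesssim t^{-d/2}e^{-c\|x-y\|^2/t}$ [7, Section 3.2]. Moreover,

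$$k(x,y)=\frac{\lambda^d}{\Gamma(\zeta)}\int_0^\infty t^{\zeta-1}e^{-t}p_{\lambda^2t}(x,y)\,dt.$$

Thus $k\lesssim1$. The tail beyond distance $m\lambda$ is at most a multiple of $\lambda^d\int_0^\infty t^{\zeta-1}e^{-t-c'm^2/t}\,dt\lesssim\lambda^de^{-c''m}$. This proves conditions 1 and 2.

Finally, $\mu_j\ge(1-\tau)\mu_1$ implies $\omega_j\lesssim\tau/\lambda^2$. The bound $\sum_{\omega_j\le\omega}\varphi_j(x)^2\le e\,p_{1/\omega}(x,x)\lesssim\omega^{d/2}$ then yields (A.8). ∎

## Appendix B. Proofs of results in Section 3

*Proof of Theorem 3.1.* Implicit constants in this proof do not depend on the small constant $c$. The hypotheses give $m\le\lambda^{-2/3}$, so $\kappa\le\lambda^{1/3}$.

**Step 1: two operators.** Let $\mathcal C_0$ be model (A), rescaled so that $\|\mathcal C_0\|=1$. Let $D_\pm:=\{x\in D:\pm(x_1-1/2)>0\}$. Tile $D_+$ by cubes of side $\delta$. Let $w$ take independent $\mathcal N(0,r)$ values on these cubes and vanish on $D_-$. Put $\mathcal C_1:=\mathcal C_0+\operatorname{Cov}(w)$. We will let $\delta\to0$ with $\lambda$, $N$ and $\kappa$ fixed.

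We have $\|\mathcal C_1-\mathcal C_0\|=r\delta^d$. For small $\delta$, conditions 1–3 therefore hold for $\mathcal C_1$, after enlarging $M$. For condition 4, let $a\in\{0,1\}$ and $z_a=(1+g)\|\mathcal C_a\|$. The comparison $\mu/(z_a-\mu)^2\asymp\mu+\mu^2/(z_a-\mu)^2$ gives

$$\Theta_g(\mathcal C_a)\asymp g^2\operatorname*{ess\,sup}_x\big[k_a(x,x)+\|(z_a-\mathcal C_a)^{-1}k_a(x,\cdot)\|^2\big].$$

As $\delta\to0$, the resolvents converge in norm and $\sup_x\|k_1(x,\cdot)-k_0(x,\cdot)\|\le r\delta^{d/2}\to0$. Hence $\Theta_g(\mathcal C_1)\lesssim\Theta_g(\mathcal C_0)+g^2r$. So $\mathcal C_1\in\mathcal F_\lambda$ for small $\delta$, with $M$ independent of $\lambda$.

Couple the two samples as $v_i$ and $v_i+w_i$. Let $H_0$ and $H_1$ be the resulting tapering estimators, with top eigenpairs $(\sigma_a,\psi_a)$.

**Step 2: localization.** By [13], a Gaussian sample covariance satisfies, for $t\ge1$ and with probability at least $1-e^{-t}$,

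$$\|\widehat\Sigma-\Sigma\|\lesssim\|\Sigma\|(\sqrt y+y),\qquad y=\frac{\operatorname{Tr}\Sigma/\|\Sigma\|+t}N.$$

Apply this to the restrictions of the processes to $O(r)$ cubes of side $8\kappa$, on each of which the trace is $O(m^d)$. We obtain an event $\Omega$ of probability at least $0.9$ on which

$$\|\mathbf 1_B(\widehat{\mathcal C}_a-\mathcal C_a)\mathbf 1_B\|\le\epsilon,\qquad\epsilon\asymp\sqrt{(m^d+\log r)/N}\lesssim\sqrt c,\tag{B.1}$$

for both sample covariances $\widehat{\mathcal C}_a$ and every cube $B$ of side $4\kappa$.

Each factor in (3.1) is a difference of positive definite kernels with diagonals $2$ and $1$. Multiplying a kernel by $f_\kappa$ thus increases its operator norm by a factor of at most $3^d$. Decompose $H_a-\mathbb EH_a$ into blocks indexed by cubes of side $2\kappa$. Only blocks for equal or adjacent cubes are nonzero, and on $\Omega$ each has norm $\lesssim\epsilon$. In particular, $\|H_a\|\lesssim1$.

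For every $1$-Lipschitz function $\chi$, we also have on $\Omega$

$$\|[\chi,[\chi,H_a]]\|\le\tau,\qquad\tau\asymp\lambda^2+\kappa^2\epsilon.$$

The first term comes from the Schur test applied to the kernel $f_\kappa(x,y)k_a(x,y)(\chi(x)-\chi(y))^2$. The second comes from the noise blocks, on each of which $\chi$ is within $O(\kappa)$ of a constant. The double commutator identity behind the IMS localization formula [6] now gives

$$\langle\chi\psi_a,(\sigma_a-H_a)\chi\psi_a\rangle=\tfrac12\langle\psi_a,[\chi,[\chi,H_a]]\psi_a\rangle\le\tau.\tag{B.2}$$

Since $d\ge3$ and $N\le c\lambda^{-2}$,

$$\frac{N\tau}{m^d}\lesssim c+\lambda m^{2-d/2}\sqrt{\log r}\le c+\lambda^{2/3}\sqrt{\log r}.\tag{B.3}$$

**Step 3: the effect of the added noise.** Let $\chi_\pm(x):=(\pm(x_1-1/2))_+$ and $f:=\chi_+\psi_0$. The function $f$ is independent of the $w_i$. Let $F$ be the integral operator with kernel $f_\kappa$, and let $F_x$ be multiplication by $f_\kappa(x,\cdot)$. Then

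$$y:=(H_1-H_0)f=\frac1N\sum_i\big[w_iF(v_if)+(v_i+w_i)F(w_if)\big].$$

Condition on the $v_i$ and let $\delta\to0$. For fixed $e\in L^2$, the variance of $\langle w_i,e\rangle$ tends to zero, while $\mathbb E\|w_i\|^2\le r$. Since $\{F_xf:x\in D\}$ is compact in $L^2$, it follows that $\|F(w_if)\|_\infty\to0$ in probability. For bounded $e$, the law of large numbers gives $\int w_iw_je\to r\mathbf 1_{\{i=j\}}\int_{D_+}e$. Therefore, in probability,

$$\langle y,f\rangle\to0,\qquad\langle y,H_0f\rangle\to0,\qquad\|y\|^2\to Y:=\frac rN\int_{D_+}\langle F_xf,\widehat{\mathcal C}_0F_xf\rangle\,dx.\tag{B.4}$$

**Step 4: the two estimates cannot both be accurate.** Fix a small constant $\eta>0$. Suppose that $\Omega$ holds and that both $\psi_0$ and $\psi_1$ are within $\eta$ of $\varphi^\circ$, up to sign.

The kernels of $H_0$ and $H_1$ agree on $D_-\times D_-$, and $\|\chi_-\psi_1\|\gtrsim1$. Thus (B.2) with $a=1$ and $\chi=\chi_-$ gives $\sigma_1-\sigma_0\lesssim\tau$. Using (B.2) again, with $a=0$ and $\chi=\chi_+$, we get $\langle f,(\sigma_1-H_0)f\rangle\lesssim\tau$.

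The operator $\sigma_1-H_1$ is nonnegative and has norm $\lesssim1$. By (B.4),

$$Y\le\|(\sigma_1-H_1)f\|^2+o_P(1)\lesssim\langle f,(\sigma_1-H_1)f\rangle+o_P(1)\lesssim\tau+o_P(1).\tag{B.5}$$

We now bound $Y$ from below. Define

$$\mathcal Q(e):=\int_{D_+}\langle F_xe,\mathcal C_0F_xe\rangle\,dx.$$

Its square root is a seminorm bounded by $(4\kappa)^{d/2}\|e\|$. The function $\chi_+\varphi^\circ$ is nonnegative and bounded below on a fixed cube. The kernel $k_0$ is positive and is $\gtrsim r$ within distance $\lambda$ of the diagonal. Also $f_\kappa=1$ when all coordinates differ by at most $\kappa$, and $\kappa\ge\lambda$. Together these facts give $\mathcal Q(\chi_+\varphi^\circ)\gtrsim\kappa^d$, and hence $\mathcal Q(f)\gtrsim\kappa^d$ for small $\eta$.

By (B.1), replacing $\mathcal C_0$ with $\widehat{\mathcal C}_0$ changes $\mathcal Q(f)$ by at most $\epsilon(4\kappa)^d$. For small $c$, we conclude that $Y\gtrsim r\kappa^d/N=m^d/N$.

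Choose $\delta$ so small that the $o_P(1)$ terms in (B.5) are at most $\tau$ outside an event of probability $0.1$. For small $c$ and $\lambda$, the two bounds on $Y$ then contradict (B.3). So with probability at least $0.8$, one of $\psi_0,\psi_1$ is at distance more than $\eta$ from $\pm\varphi^\circ$.

By Lemma 2.8, the leading eigenfunctions of $\mathcal C_0$ and $\mathcal C_1$ are both within $\eta/2$ of $\pm\varphi^\circ$ for small $\lambda$ and $\delta$. The two risks therefore sum to at least $0.8\,\eta/(2\sqrt2)$. Decreasing $c$ if necessary completes the proof. ∎
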